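# MAXIMUM LIKELIHOOD FOR THE EXIT LAWS OF A DIFFUSION: SIEVE GROWTH AND THE INTERSECTION OF PATHS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

One path of a recurrent diffusion

$$dx_t=g(x_t)\,dt+\sigma\,dw_t \tag{1.1}$$

determines the law of the process, but the likelihood has no useful maximum over all drifts $g$. Grenander's method of sieves [9] maximizes it over a model that grows with the data. Geman [8] carried this out for scalar diffusions with Lipschitz drift, assuming recurrence but not ergodicity. His estimator is almost surely consistent if the number of basis functions is at most a power, less than one, of the time spent in the interval of interest. Later work has supplied rates and treated higher dimensions (see Dalalyan [5], Loukianova and Loukianov [13], and Nickl and Ray [16]), again with a resolution limited by the amount of data.

This paper asks how much of that limitation remains when the object is to predict where the process will go. The sieve consists of *all* Markov chains with time step $\Delta$ on $m$ lattice points of a bounded domain. We cut $n$ excursions from the path, round them to the lattice, maximize the chain likelihood with no constraint or penalty, and compute the exit laws of the fitted chain. Error is measured in mean square along the recorded paths. There are two results.

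(1) For independent paths of *any* finite absorbing Markov chain, the error is bounded in terms of what happens to a path before it meets other paths. The number of states does not appear in the bound. For chains that never revisit a state, the resulting condition for consistency is also necessary (Theorem 1).

(2) For a recurrent diffusion in $R^d$, with locally Lipschitz drift and constant $\sigma$, the fitted exit laws are almost surely consistent *if and only if*

$$m=o(n/\Delta^2) \tag{1.2}$$

(Theorem 2). Here it is assumed that $\Delta\to0$, and that the mesh is $o(\Delta)$ if positions are rounded or $o(\sqrt\Delta)$ if increments are rounded. For $d=4$ it is also assumed that $\log(1/\Delta)=o(n)$.

The data contain about $n/\Delta$ transitions, so (1.2) allows far more states than observations. If increments are rounded and $\Delta$ is suitably chosen, then in dimensions one, two and three *the sieve may grow arbitrarily fast*. These are the dimensions in which independent Brownian paths intersect (Dvoretzky, Erdős and Kakutani [6]). For $d\ge5$ the limit is $m=o(n^{d/(d-4)})$.

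The estimator is a familiar one. It is called a Markov state model in molecular dynamics (Prinz et al. [17]; see Cvetković, Conrad and Lie [4] on discretization error), and batch temporal difference learning in reinforcement learning. Cheikhi and Russo [2] and Cheng and Weare [3] bound its asymptotic variance, and [2] traces its advantage over direct averaging to the crossing of trajectories. Those variances are limits for a fixed chain, in which every state is visited many times. Theorem 1 holds for every sample size and needs no state to be visited often. I know of no earlier necessary and sufficient growth condition for this estimator applied to a diffusion.

The proofs write the estimator as a conditional expectation given the transition counts. This point of view is not new. It rests on Whittle [19], and Grünewälder and Obermayer [10] used it to show that the estimator is the best unbiased one for acyclic chains and in certain other cases (see also the recent preprint [20] on transition counts). The new step is to construct quantities that have this conditional expectation and are close to the truth whenever paths intersect often enough. The construction uses the exchange of paths of Karlin and McGregor [11]. The weights were suggested by the second moment methods of Fitzsimmons and Salisbury [7], Benjamini, Pemantle and Peres [1], and Lyons, Peres and Schramm [14]. The use of excursions to dispense with ergodicity follows [8].

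## 2. STATEMENT OF MAIN RESULTS

Let $S$ be a finite set of states and $S^\dagger$ a disjoint countable set of terminal states. A *path* is a sequence $z=(z_0,\dots,z_\zeta)$, $\zeta\ge1$, with $z_s\in S$ for $s<\zeta$ and $z_\zeta\in S^\dagger$. Given paths $z^1,\dots,z^n$, let $N(x,y)$ count their transitions from $x$ to $y$, and let $N(x)=\sum_yN(x,y)$. The likelihood $\prod P(x,y)^{N(x,y)}$ is maximized by $\hat P(x,y)=N(x,y)/N(x)$.

From a visited state the fitted chain almost surely reaches $S^\dagger$. For $\varphi:S^\dagger\to[0,1]$, let $\hat h(x)$ be the expected value of $\varphi$ at its terminal state. This is the unique solution of

$$N(x)\hat h(x)=\sum_yN(x,y)\hat h(y)\quad (N(x)>0),\qquad \hat h=\varphi\ \text{ on }S^\dagger. \tag{2.1}$$

Suppose first that the paths are independent realizations of a Markov chain with initial law $\mu$, absorbed almost surely from every state. Put $h(x)=\mathsf E_x\varphi(z_\zeta)$. Let $\gamma(x)$ be the expected number of visits to $x\in S$ by one path, and let $\pi=\gamma/\sum_x\gamma(x)$. Define the risk

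$$\mathcal R_n=\frac{\mathsf E\sum_xN(x)(\hat h(x)-h(x))^2}{\mathsf E\sum_xN(x)}.$$

Start a path $z$ at $x$, and take $u$ further independent paths with initial law $\mu$. Let $\tau_u$ be the first $s\ge0$ at which $z_s$ is terminal or lies on one of those paths, and set

$$F(u)=\sum_x\pi(x)\,\mathsf E_x\big(h(z_{\tau_u})-h(x)\big)^2 .$$

**Theorem 1.** *For all integers $n\ge2$ and $u\ge1$,*

$$\mathcal R_n\le F(u)+\frac{4u}{n-1}. \tag{2.2}$$

*If the chain and $\varphi$ vary arbitrarily as $n\to\infty$, then $F(n-1)\to0$ implies $\mathcal R_n\to0$. If the chain cannot visit a state twice, then also $\mathcal R_n\ge F(n-1)$.*

Now consider (1.1) in $R^d$. The drift $g$ and the constant $\sigma>0$ are unknown.

**A1.** $g$ is locally Lipschitz.

**A2.** From every starting point, almost surely, $x_t$ does not explode and enters every open ball at arbitrarily large times.

Null recurrence is allowed. Fix a bounded connected open set $U$ with $C^2$ boundary, a number $\lambda\ge0$, and a continuous $\varphi:R^d\to[0,1]$. Let $\tau$ be the exit time from $U$, and let $\vartheta$ be an independent exponential time of rate $\lambda$ (infinite if $\lambda=0$). The function to be estimated is

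$$h(x)=\mathsf E_x\,\varphi(x_{\tau\wedge\vartheta}),\qquad x\in\bar U. \tag{2.3}$$

For $\lambda=0$ this solves the Dirichlet problem. For $\lambda>0$ these functions, as $\varphi$ varies, give the resolvent of the process killed on leaving $U$, and so determine $g$ on $U$.

To define the excursions, fix a compact set $K\subset U$ with nonempty interior. Let $\Gamma$ be the boundary of an open neighborhood of $K$ whose closure lies in $U$, and let $B$ be an open ball containing $\bar U$. For a mesh $\epsilon=\epsilon_n$ and a step $\Delta=\Delta_n$, write $[y]$ for the point of $\epsilon Z^d$ nearest to $y$. Put

$$S=U\cap\epsilon Z^d,\qquad m=m_n=|S|\asymp\epsilon^{-d},$$

and let $S^\dagger$ be a second copy of $\epsilon Z^d$.

Wait until $x_t$ hits $\Gamma$, and let $e$ be the first subsequent multiple of $\Delta$ at which $x_t\in K$. Set $z_0=[x_e]$, and continue by one of two rules, the same one throughout:

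$$\text{(P)}\quad z_{s+1}=[x_{e+(s+1)\Delta}],\qquad\qquad \text{(I)}\quad z_{s+1}=z_s+[x_{e+(s+1)\Delta}-x_{e+s\Delta}].$$

The record ends at the first $s\ge1$ with $z_s\notin U$ or $s\Delta\ge\vartheta$, where $\vartheta$ is drawn afresh for each excursion. Its last point is regarded as an element of $S^\dagger$. If $x_t$ leaves $B$ first, the excursion is abandoned at that moment and is not counted. (This only localizes the problem; its probability will tend to zero.) In either case, wait for $\Gamma$ and begin again. All the waiting times are finite by A2.

Compute $\hat h$ from the first $n$ completed records by (2.1), and put

$$\mathcal E_n=\frac{\sum_xN(x)(\hat h(x)-h(x))^2}{\sum_xN(x)}.$$

The total recorded time $\mathcal J=\Delta\sum_xN(x)$ will be seen to be of order $n$.

**A3.** $\Delta\to0$. Under rule (P), $\epsilon=o(\Delta)$; under rule (I), $\epsilon=o(\sqrt\Delta)$. If $d=4$, then $\log(1/\Delta)=o(n)$.

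**Theorem 2.** *Assume* A1, A2 *and* A3.

(a) *If $m\Delta^2/n\to0$, then for every $\varphi$, $\ \mathcal E_n\to0$ almost surely.*

(b) *Otherwise, for every $\varphi$ such that $h$ is not constant on $U$, $\ \limsup\mathcal E_n>0$ almost surely.*

**Corollary.** *Assume* A1 *and* A2, *and let $\epsilon_n\to0$. Under rule* (I), *there is a step $\Delta_n$ which satisfies* A3 *and gives $\mathcal E_n\to0$ almost surely for every $\varphi$:*

- *for $d\le3$, however fast $m_n$ grows;*
- *for $d=4$, if $\log m_n=o(n)$;*
- *for $d\ge5$, if and only if $m_n=o(n^{d/(d-4)})$.*

*Under rule* (P) *such a step always exists for $d\le2$, and for $d\ge3$ it exists if and only if $m_n=o(n^{d/(d-2)})$.*

The conditions in A3 are standing assumptions, and I do not claim that they are necessary. The results concern the terminal law of the fitted chain, not its one-step probabilities or its number of steps.

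## 3. PROOF OF THE THEOREMS

Call $v=(i,a)$, $0\le a<\zeta_i$, a *visit* to the state $x_v=z^i_a$, and write $\varphi_i=\varphi(z^i_{\zeta_i})$. If $i\ne j$ and $z^i_s=z^j_t\in S$, the *switch* at $(i,s,j,t)$ exchanges the part of $z^i$ after time $s$ with the part of $z^j$ after time $t$. Let $\mathcal N$ be the $\sigma$-field generated by the starting points and the counts $N(x,y)$.

Consider weights $\alpha_v(s,j,t)\ge0$, which are functions of the data indexed by $v=(i,a)$, $j\ne i$ and $s,t\ge0$. They are *admissible* if each vanishes unless $z^i_{a+s}=z^j_t\in S$, and is unchanged by the switch at $(i,a+s,j,t)$. Put

$$C_v=\varphi_i+\sum_{s,j,t}\alpha_v(s,j,t)(\varphi_j-\varphi_i). \tag{3.1}$$

The weights are used only in the analysis, so they may depend on the true chain.

**Lemma 1.** *For independent paths of a Markov chain and any admissible weights,*

$$N(x)\hat h(x)=\mathsf E\Big[\sum_{v:\,x_v=x}C_v\,\Big|\,\mathcal N\Big]. \tag{3.2}$$

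*Consequently, for every function $f$ on $S$ and $p\ge1$,*

$$\sum_xN(x)|\hat h(x)-f(x)|^p\le\mathsf E\Big[\sum_v|C_v-f(x_v)|^p\,\Big|\,\mathcal N\Big]. \tag{3.3}$$

The rounded excursions of a diffusion are neither Markov nor independent, so two more lemmas are needed. Both assume A1–A3. Below, $c$ and $C$ are positive constants that do not depend on $n$ or on starting laws, and estimates concerning the diffusion are asserted for large $n$.

Let $\tilde g$ be a bounded Lipschitz function equal to $g$ on $B$. The *Euler chain* is

$$z_{s+1}=z_s+[\tilde g(z_s)\Delta+\sigma\sqrt\Delta\,\chi_s],$$

with independent standard normal vectors $\chi_s$, ended by the same rule as the records and never abandoned. Let $P$ be its substochastic transition matrix on $S$, and let $h_n(x)=\mathsf E_x\varphi(z_\zeta)$. Put $p_l=\max_{x,y}P^l(x,y)$. This sequence is nonincreasing, and $p_0=1$.

**Lemma 2.** (i) *If its starting points converge, the unstopped Euler chain $z_{\lfloor t/\Delta\rfloor}$ converges weakly to the diffusion with drift $\tilde g$. Moreover $\max_S|h_n-h|\to0$.*

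(ii) *$\mathsf P_x(\Delta\zeta>t)\le Ce^{-ct}$ for $x\in S$, and $\mathsf P_x(\Delta\zeta>1)\ge c$ for $x\in[K]$.*

(iii) *$p_l\le C\epsilon^d(l\Delta)^{-d/2}e^{-cl\Delta}$ for $l\ge1$.*

For each $n$, let $\mathcal A_n$ be a set of $n$-tuples of paths that is invariant under permutations. Call the sequence *negligible* if $n$ independent Euler paths fall in $\mathcal A_n$ with probability at most $e^{-cn}$, uniformly over their common initial law $\mu$ on $[K]$.

**Lemma 3.** *If $\mathcal A_n$ is negligible, then almost surely the $n$ records of the diffusion fall in $\mathcal A_n$ for only finitely many $n$.*

The lemmas are proved at the end. Note two consequences of Lemma 2. By (ii) and Chernoff's bound, outside a negligible event,

$$c_1n\le\mathcal J\le C_1n. \tag{3.4}$$

By (iii), $m\Delta^2\sum_{l\ge1}lp_l\le C\Delta\sum_{l\ge1}(l\Delta)^{1-d/2}e^{-cl\Delta}$. The right side is $O(1)$ for $d\le3$, $O(\log(1/\Delta))$ for $d=4$, and $O(\Delta^{2-d/2})=o(m\Delta^2)$ for $d\ge5$. In every dimension, therefore,

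$$m\Delta^2\sum_{l\ge1}lp_l=o(n+m\Delta^2). \tag{3.5}$$

**Proof of Theorem 1.** Fix a visit $v=(i,a)$ to $x$, and write $z_s=z^i_{a+s}$ for the remainder of that path. It has law $\mathsf P_x$ and is independent of the other paths. Thus expected sums over visits become sums against $n\gamma(x)$.

Let $y$ be an independent path with initial law $\mu$. For $s<\zeta$ put

$$q_s=\mathsf P(y\text{ visits one of }z_0,\dots,z_s\mid z),\qquad q_{-1}=0.$$

Since $h(z_s)$ is a bounded martingale,

$$F(u)=\sum_x\pi(x)\,\mathsf E_x\sum_{s<\zeta}(1-q_s)^u\big(h(z_{s+1})-h(z_s)\big)^2. \tag{3.6}$$

Let $E_{s,t}$ be the event that $y$ never visits $z_0,\dots,z_{s-1}$ and first visits $z_s$ at time $t$. These events are disjoint, and $\sum_t\mathsf P(E_{s,t}\mid z)=q_s-q_{s-1}$. Define $\beta_s\in[0,1]$ by

$$\beta_s=\frac{q_s\wedge u^{-1}-q_{s-1}\wedge u^{-1}}{q_s-q_{s-1}}\qquad(0/0=0).$$

Taking $y=z^j$, set

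$$\alpha_v(s,j,t)=\frac{u}{n-1}\,\beta_s\,\mathsf P(E_{s,t}\mid z,y_0,\dots,y_t),\qquad \xi_j=\sum_{s,t}\alpha_v(s,j,t).$$

This weight vanishes unless $y_t=z_s$. By the Markov property it depends only on $z_0,\dots,z_s$ and $y_0,\dots,y_t$. It is therefore admissible.

The dual form of Doob's inequality says that $\mathsf E(\sum_t\mathsf E[a_t\mid\mathcal F_t])^2\le4\mathsf E(\sum_ta_t)^2$ for nonnegative $a_t$ and any filtration. Apply it, given $z$, to $a_t=\sum_s\beta_s1_{E_{s,t}}$. Disjointness gives $\mathsf E[(\sum a_t)^2\mid z]\le1/u$. The other paths are independent, so

$$\operatorname{Var}(C_v\mid z)\le\sum_{j\ne i}\mathsf E[\xi_j^2\mid z]\le\frac{4u}{n-1}.$$

In the conditional mean of (3.1), the Markov property of $z^j$ at time $t$ replaces $\varphi_j$ by $h(z_s)$. Summing by parts,

$$\begin{aligned}\mathsf E[C_v\mid z]-h(x)&=\varphi_i-h(x)-\sum_{s<\zeta}u\beta_s(q_s-q_{s-1})(\varphi_i-h(z_s))\\&=\sum_{s<\zeta}(1-uq_s)_+\big(h(z_{s+1})-h(z_s)\big).\end{aligned}$$

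This is a martingale transform, and $(1-uq)_+^2\le(1-q)^u$. Now (3.3) with $p=2$, together with (3.6), gives (2.2).

By (3.6), $F(u)$ is the integral of $(1-q)^u$ against a measure of mass at most one. Hölder's inequality gives $F(u)\le F(n-1)^{u/(n-1)}$ for $u\le n-1$. If $F(n-1)\to0$, we can therefore choose $u=o(n)$ with $F(u)\to0$, and then $\mathcal R_n\to0$.

Finally, suppose no state can be visited twice by one path. From a visited state $x$, follow the observed transitions until reaching a state $x^*$ that is terminal or has $N(x^*)\ge2$; possibly $x^*=x$. The state $x^*$ is $\mathcal N$-measurable. For each visit to $x$ it equals $z_{\tau_{n-1}}$, where the meeting time refers to the other $n-1$ paths. By (3.2) with zero weights, and optional stopping,

$$\mathsf E\sum_xN(x)(\hat h(x)-h(x))(h(x^*)-h(x))=\mathsf E\sum_xN(x)(h(x^*)-h(x))^2.$$

The right side is $F(n-1)\,\mathsf E\sum_xN(x)$. The Cauchy–Schwarz inequality gives $\mathcal R_n\ge F(n-1)$. ∎

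**Proof of Theorem 2(a).** By Lemma 3 it suffices to show that $\{\mathcal E_n>\eta\}$ is negligible for every $\eta>0$. So let the data be independent Euler paths with an initial law $\mu$ on $[K]$. An exponential bound is now required, and we use different weights.

With $\gamma$ as before, $\gamma P\le\gamma$ and $\Delta\sum\gamma(x)\le C$. For a function $X$ of a path $z$ and of other, independent paths, write

$$\langle X\rangle=\Delta\sum_x\gamma(x)\,\mathsf E_xX,$$

where $z$ starts from $x$ and the others from $\mu$. Fix $\delta>0$, and put

$$k=\lceil\delta/\Delta\rceil,\qquad S'=\{y\in S:\gamma(y)\ge\delta/(m\Delta)\}.$$

Split the indices into halves $I_1$ and $I_2$, and let $n'=|I_2|$. For a visit $v$ by a path in $I_1$, with remainder $z$, and for $j\in I_2$, define

$$\alpha(s,j,t)=\frac{1\{s<k,\ z_s=z^j_t\in S'\}}{k\,n'\,\gamma(z_s)},\qquad \xi_j=\sum_{s,t}\alpha(s,j,t),\qquad W=\sum_{j\in I_2}\xi_j.$$

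The weights for $j\in I_1$ are zero. Visits by paths in $I_2$ are treated in the same way, with the halves exchanged.

*Conditional means.* Put $\bar W=\mathsf E[W\mid z]=k^{-1}\#\{s<k:z_s\in S'\}\le1$. Then

$$\mathsf E[C_v\mid z]=(1-\bar W)\varphi(z_\zeta)+\frac1k\sum_{s<k}1\{z_s\in S'\}h_n(z_s).$$

For $s<k$ we have $\langle1\{\zeta\le s\}\rangle\le s\Delta\le\delta$, because at most $s$ visits of a path lie within $s$ steps of its end. Also $\langle1\{z_s\in S\setminus S'\}\rangle\le\delta$, because $\gamma P^s\le\gamma$. Hence

$$\big\langle|\mathsf E[C_v\mid z]-h_n(z_0)|\big\rangle\le2\delta+\big\langle\max_{s<k\wedge\zeta}|h_n(z_s)-h_n(z_0)|\big\rangle. \tag{3.7}$$

By Lemma 2(i) and the uniform continuity of $h$, this tends to zero, uniformly in $\mu$, when first $n\to\infty$ and then $\delta\to0$.

*Second moments.* Let $G=\sum_{l\ge0}P^l$. For $f\ge0$ on $S$, the Markov property gives

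$$\mathsf E\Big(\sum_{t<\zeta_j}f(z^j_t)\Big)^2\le2\sum_{y,y'}\gamma(y)f(y)G(y,y')f(y').$$

Since $1/\gamma\le m\Delta/\delta$ on $S'$, it follows that

$$n'\,\mathsf E[\xi_j^2\mid z]\le\frac{2m\Delta}{\delta n'k^2}\sum_{s,s'<k\wedge\zeta}G(z_s,z_{s'}).$$

Let $a=|s-s'|$, and condition on the position $y$ at the earlier of the two times. The expectation of $P^l(z_s,z_{s'})$ is $\sum_{y'}P^a(y,y')P^l(y,y')$ if $s\le s'$, and $P^{a+l}(y,y)$ otherwise. Both are at most $p_{\max(a,l)}$. The double sum thus has expectation at most $2k\sum_{l\ge0}(2l+1)p_l$. By (3.5) and the hypothesis of (a),

$$\langle n'\xi_j^2\rangle\le\frac{Cm\Delta^2}{\delta^2n}\Big(1+\sum_{l\ge1}lp_l\Big)\to0. \tag{3.8}$$

Both $\operatorname{Var}(C_v\mid z)$ and $\operatorname{Var}(W\mid z)$ are at most $n'\mathsf E[\xi_j^2\mid z]$.

*Truncation.* Keep the weight $\alpha(s,j,t)$ only if both of the following hold:

1. $\xi_j\le1$ both before and after the corresponding switch;
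2. $\sum_{j'\ne j}\sum_{s'\le s}\sum_{t'}\alpha(s',j',t')\le2$.

That switch changes neither condition, so the weights kept are admissible. Let $C_v^\circ$ be the resulting quantity (3.1).

The weights kept sum to at most $3$. To see this, take a nonzero one with the largest $s$, and let $j$ be its path. By 1, path $j$ contributes at most $1$. By 2, the others contribute at most $2$. Hence $|C_v^\circ-h_n(z_0)|\le4$.

Let $R_j\le\xi_j$ be the total weight from path $j$ that fails condition 1. It depends only on $z$ and $z^j$. On the event $\{z_s=z^j_t\in S\}$, the switch preserves both the joint law of these paths and the weight $\alpha(s,j,t)$. Therefore

$$\mathsf E_xR_j\le2\mathsf E_x[\xi_j1\{\xi_j>1\}]\le2\mathsf E_x\xi_j^2. \tag{3.9}$$

Define

$$D_v=\min\Big\{1,\ |C_v-h_n(z_0)|+\sum_jR_j+(W-1)_+\Big\}.$$

If $W\le2$, condition 2 removes nothing. If $W>2$, then $D_v=1$. In both cases

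$$|C_v^\circ-h_n(z_0)|\le4D_v. \tag{3.10}$$

Given $\eta>0$, (3.7)–(3.9) allow us to fix $\delta$ so that $\langle D_v\rangle\le\eta$ for all large $n$ and all $\mu$.

*Exponential bound.* Let

$$\Psi=\Delta\sum_x\gamma(x)\,\mathsf E_x[D_v\mid z^j,\ j\in I_2],$$

so that $\mathsf E\Psi\le\eta$. Deleting the terms that involve $z^j$ changes $D_v$ by at most $3\xi_j$. Furthermore,

$$\Delta\sum_x\gamma(x)\mathsf E_x[\xi_j\mid z^j]=\frac{\Delta}{kn'}\sum_{t:\,z^j_t\in S'}\ \sum_{s<k}\frac{(\gamma P^s)(z^j_t)}{\gamma(z^j_t)}\le\frac{\Delta\zeta_j}{n'}.$$

Reveal the paths in $I_2$ one at a time. The martingale differences $d_j$ of $n'\Psi$ then satisfy $|d_j|\le3\Delta\zeta_j+C$. By Lemma 2(ii), $\mathsf E[e^{\theta d_j}\mid\text{past}]\le e^{C\theta^2}$ for small $\theta$. Consequently $\mathsf P(\Psi>2\eta)\le e^{-cn}$, where $c$ may depend on $\eta$.

Given the paths in $I_2$, the variables $\Delta\sum_{a<\zeta_i}D_{(i,a)}$, $i\in I_1$, are independent. They have mean $\Psi$ and are bounded by $\Delta\zeta_i$. Apply Chernoff's bound to them, and repeat the argument with the halves exchanged. For $\Phi=\Delta\sum_vD_v$ this gives

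$$\mathsf P(\Phi>3\eta n)\le4e^{-cn}.$$

Now $\Phi\le\mathcal J$, and $\mathcal J$ is $\mathcal N$-measurable. By (3.3) with $p=1$, and (3.10),

$$\Delta\sum_xN(x)|\hat h(x)-h_n(x)|\le4\mathsf E[\Phi\mid\mathcal N]\le12\eta n+4\mathcal J\,\mathsf P(\Phi>3\eta n\mid\mathcal N).$$

By Markov's inequality, the last conditional probability exceeds $\eta$ with probability at most $4e^{-cn}/\eta$. Using (3.4), $|\hat h-h|\le1$ and $h_n\to h$, we find that $\mathcal E_n\le(12/c_1+5)\eta$ outside a negligible event. Since $\eta$ was arbitrary, (a) follows. ∎

**Proof of Theorem 2(b).** Work along a subsequence on which $n\le k_1m\Delta^2$, for a constant $k_1$. By (3.5), $\sum_{l\ge1}lp_l\to0$ along it. By Lemma 3 it suffices to find $c_2>0$ such that $\{\mathcal E_n<c_2\}$ is negligible along the subsequence. Again let the data be independent Euler paths.

The function $h$ solves $\frac12\sigma^2\nabla^2h+g\cdot\nabla h=\lambda(h-\varphi)$ in $U$. It is locally in $W^{2,q}$ for every finite $q$, so it is $C^1$ and Itô's formula applies to it. Choose a ball $B_0$, with closure in $U$, on which $\nabla h\ne0$.

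There is $\rho>0$ such that, from every point of $K$, the diffusion has probability at least $8\rho$ of being unstopped at time $1$ and lying in the concentric ball of half the radius. For all small $\delta$ it then remains unstopped in $B_0$ until time $1+2\delta$, with conditional probability at least $1/2$. On this event $h(x_t)$ has positive quadratic variation on $[1,1+\delta]$, so

$$V=\min_a\int_1^{1+\delta}(h(x_t)-a)^2dt>0.$$

The density at time $1$ is bounded uniformly over starting points in $K$. Hence there is $c_\delta>0$ such that the event occurs together with $V>c_\delta$ with probability at least $3\rho$, from every such point.

Let $s_1=\lceil1/\Delta\rceil$ and $k=\lceil\delta/\Delta\rceil$. The *stretch* of a path is its part at times $s_1\le s<s_1+k$. Call the path *good* if:

- $\zeta\ge s_1+k$;
- $\min_a\Delta\sum_{s_1\le s<s_1+k}(h(z_s)-a)^2\ge c_\delta$;
- the rest of the path visits no state of the stretch.

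By Lemma 2(i) and the compactness of $K$, the first two conditions hold together with probability at least $2\rho$. There are at most $2l$ pairs of times at distance $l$ with exactly one in the stretch. So the third condition fails with probability at most $2\sum lp_l\to0$. Each path is thus good with probability at least $\rho$. Except with exponentially small probability, at least $3\rho n/4$ paths are good.

For a fixed $H\subset S$ with $|H|\le C_1n/\Delta$, Lemma 2(iii) shows that a stretch meets $H$ with probability at most

$$k\,p_{s_1}|H|\le\frac{C\delta n}{m\Delta^2}\le Ck_1\delta.$$

Since $\rho$ does not depend on $\delta$, we may fix $\delta$ so that this is at most $\rho/8$.

Consider the event that $\Delta\sum_{j<i}\zeta_j\le C_1n$ and the stretch of $z^i$ meets one of $z^1,\dots,z^{i-1}$. Given these earlier paths, its probability is at most $\rho/8$. By Azuma's inequality and (3.4), at most $\rho n/4$ stretches meet an earlier path, except with exponentially small probability. Reversing the order of the paths gives the same bound for later paths.

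This leaves at least $\rho n/4$ good paths whose stretches meet no other path. Every observed transition from a state of such a stretch leads into the stretch or to the single state $z_{s_1+k}$. The fitted chain must leave through that state, so $\hat h$ is constant on the stretch. Therefore

$$\Delta\sum_xN(x)(\hat h(x)-h(x))^2\ge c_\delta\rho n/4,$$

and by (3.4) we may take $c_2=c_\delta\rho/(4C_1)$. ∎

**Proof of the Corollary.** Under (I) with $d\le3$, take $\Delta=\epsilon^{3/2}$. Then $m\Delta^2$ is bounded. For $d\ge4$, A3 requires $\Delta=a_n\epsilon^2$ with $a_n\to\infty$, and then $m\Delta^2\asymp a_n^2m^{1-4/d}$. Under (P) it requires $\Delta=a_n\epsilon$ with $a_n\to\infty$, and then $m\Delta^2\asymp a_n^2m^{1-2/d}$. Since $a_n$ may grow as slowly as we wish, all the assertions follow from Theorem 2. ∎

We turn to the three lemmas.

**Proof of Lemma 1.** The probability of the data depends only on the starting points and the counts. Given $\mathcal N$, the data are therefore uniformly distributed on a finite set. For fixed $(i,s,j,t)$, the switch is an involution of the subset on which $z^i_s=z^j_t\in S$, and it exchanges $\varphi_i$ with $\varphi_j$. Thus

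$$\mathsf E[\beta(\varphi_j-\varphi_i)\mid\mathcal N]=0 \tag{3.11}$$

whenever $\beta$ vanishes off that subset and is unchanged by the switch.

Apply this at $(i,a+s,j,t)$ with $\beta=1\{z^i_a=x\}\alpha_{(i,a)}(s,j,t)$. It shows that the right side of (3.2) does not depend on the weights. Call it $N(x)H(x)$, and put $H=\varphi$ on $S^\dagger$.

Now let $x,y\in S$ be visited states, and take $\beta=1\{z^i_{s-1}=x,\ z^i_s=z^j_t=y\}$. Sum (3.11) over all indices, including the terms with $i=j$, which are zero. After division by $N(y)$ the result is

$$\mathsf E\Big[\sum_{i,s}1\{z^i_{s-1}=x,\ z^i_s=y\}\,\varphi_i\,\Big|\,\mathcal N\Big]=N(x,y)H(y).$$

This is trivially true for $y\in S^\dagger$ as well. Summing over $y$ shows that $H$ solves (2.1), so $H=\hat h$. Jensen's inequality gives (3.3). ∎

**Proof of Lemma 2.** (i) The rounding error $[y]-y$ is almost everywhere an odd function of $y$, and it is $O(\epsilon)$. An unrounded increment is within $O(\sqrt\Delta)$ of a centered normal vector in total variation. So the mean rounding error is $O(\epsilon\sqrt\Delta)=o(\Delta)$.

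Uniformly in the state, the increments thus have mean $\tilde g\Delta+o(\Delta)$, covariance $\sigma^2\Delta I+o(\Delta)$, and fourth moment $O(\Delta^2)$. These conditions imply weak convergence to the diffusion (Stroock and Varadhan [18], Section 11.2).

Because the boundary is $C^2$, the diffusion enters the complement of $\bar U$ immediately on reaching $\partial U$. The exit time and position are therefore almost surely continuous functionals of the path, from every starting point in $\bar U$. Hence $h$ is continuous on $\bar U$, and $h_n(y_n)\to h(y)$ whenever $y_n\to y$. This gives uniform convergence.

(ii) By (i) and compactness, the probability of stopping by time $1$ is bounded below on $S$, and the probability of surviving past time $1$ is bounded below on $[K]$. Iterating the first bound gives the exponential tail.

(iii) We use the method of Nash [15]. The unstopped chain has kernel

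$$A(x,y)=r(y-x-\tilde g(x)\Delta),$$

where $r(a)$ is the probability that $\sigma\sqrt\Delta\chi_0$ lies in the cube of side $\epsilon$ centered at $a$. For each $y$ we have $\sum_xr(y-x-\tilde g(y)\Delta)=1$. The gradient bound for the normal density gives

$$|A(x,y)-r(y-x-\tilde g(y)\Delta)|\le C\Delta|x-y|\,\epsilon^d\Delta^{-(d+1)/2}e^{-c|x-y|^2/\Delta}.$$

Summing over $x$ shows that the column sums of $A$ are at most $1+C\Delta$.

Let $M$ be either $A/(1+C\Delta)$ or its transpose. Its row and column sums are at most one. Also $M\ge cQ$, where $Q$ is the kernel of a uniform step to the lattice points in a cube of half-side $\sqrt\Delta$. The nonnegative matrix $(M-cQ)/(1-c)$ has row and column sums at most one, so it is a contraction on $\ell^2$. By convexity,

$$\|Mf\|_2^2\le c\|Qf\|_2^2+(1-c)\|f\|_2^2.$$

The Fourier transform of $Q$ is a product of normalized Dirichlet kernels. It satisfies $1-|\hat Q(\theta)|^2\ge c\min(1,\Delta|\theta|^2)$ on $[-\pi/\epsilon,\pi/\epsilon]^d$. For $\|f\|_1\le1$ and $R\le\Delta^{-1/2}$, Plancherel's identity then gives

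$$\|f\|_2^2-\|Mf\|_2^2\ge c\Delta R^2\big(\|f\|_2^2-C\epsilon^dR^d\big).$$

Put $a_l=\Delta^{d/2}\epsilon^{-d}\|M^l1_{\{y\}}\|_2^2$. This sequence is nonincreasing, and $a_1\le C$. Taking $R$ to be a small constant times $a_l^{1/d}\Delta^{-1/2}$ yields $a_l-a_{l+1}\ge ca_l^{1+2/d}$ for $l\ge1$. Hence $a_l\le Cl^{-d/2}$.

Use this for both choices of $M$ and apply the Cauchy–Schwarz inequality. Since $P\le A$, we obtain $p_l\le C\epsilon^d(l\Delta)^{-d/2}$ for even $l\le2/\Delta$. The case $l=1$ is immediate, and the other odd values follow by monotonicity. For larger $l$, put $l_0=\lceil1/\Delta\rceil$ and use $p_l\le p_{l_0}\max_x\mathsf P_x(\zeta>l-l_0)$ together with (ii). ∎

**Proof of Lemma 3.** We treat first the failure of the Markov property, and then the dependence between excursions.

*Independent excursions.* Let $\Lambda_y$ be the law of a record made from the diffusion with drift $\tilde g$ started at $y\in K$, with no abandonment. If the rounding is continued indefinitely, then for every $t_0$

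$$\sup_{t\le t_0}|x_t-z_{\lfloor t/\Delta\rfloor}|\to0\quad\text{in probability}, \tag{3.12}$$

uniformly in the starting point. Under (P) this is clear. Under (I), Girsanov's theorem shows that each increment is conditionally within $O(\sqrt\Delta)$ of a centered normal vector in total variation. As above, the rounding errors are $O(\epsilon)$ with conditional mean $O(\epsilon\sqrt\Delta)$. By Doob's inequality, their partial sums over $t_0/\Delta$ steps are $O(\epsilon/\sqrt\Delta)$ in probability.

In unit time the diffusion moves farther than $\operatorname{diam}U+1$ with probability bounded below. So (3.12) implies that $\Delta\zeta$ has a uniform exponential tail under $\Lambda_y$. It then also implies that the probability of leaving $B$ before the record ends is at most some $\kappa_n\to0$.

For $s\Delta\le t<(s+1)\Delta$, define

$$b_t=\tilde g(x_t)-\tilde g(z_s)\ \text{ under (I)},\qquad b_t=\tilde g(x_t)-\tilde g(z_s)+\frac{x_{s\Delta}-z_s}{\Delta}\ \text{ under (P)}.$$

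If $b_t$ is subtracted from the drift, the record becomes exactly an Euler path, under either rule. The process $b$ is bounded, and $\zeta$ is finite under both laws. Up to time $\Delta\zeta$, the original law therefore has density

$$L=\exp\Big\{\frac1\sigma\int_0^{\Delta\zeta}b_t\cdot dw_t+\frac1{2\sigma^2}\int_0^{\Delta\zeta}|b_t|^2dt\Big\}$$

with respect to the modified one.

Under the original law, A3 and (3.12) give $L\to1$ in probability, uniformly in $y$. For $0<a\le1$, the Cauchy–Schwarz inequality and the exponential supermartingale give $\mathsf EL^{2a}\le(\mathsf Ee^{Ca\Delta\zeta})^{1/2}$. This is bounded for a small fixed $a$. By uniform integrability, $\sup_y\mathsf EL^a\to1$.

For a probability $\nu$ on $K$ put $\Lambda_\nu=\int\Lambda_y\,\nu(dy)$. Hölder's inequality gives, for some $c_3>0$,

$$\sup_\nu\Lambda_\nu^{\otimes n}(\mathcal A_n)\le\big(\sup_y\mathsf EL^a\big)^{n/(1+a)}e^{-cna/(1+a)}\le e^{-c_3n}. \tag{3.13}$$

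*Entrance laws.* Let $H\subset K$ be a Borel set. For the original diffusion started from $y\notin K$ at time $t$, let $f(t,y)$ be the probability of being in $H$ at the first multiple of $\Delta$ at which it is in $K$. Off $K$, this is a bounded nonnegative solution of

$$\partial_tf+\tfrac12\sigma^2\nabla^2f+g\cdot\nabla f=0,$$

and it has period $\Delta$ in $t$.

We use two interior estimates for such solutions (Krylov and Safonov [12]). Harnack's inequality bounds the supremum over one cylinder by a constant times the infimum over a second cylinder, displaced in time. The Hölder estimate bounds a parabolic Hölder seminorm on a smaller cylinder by a constant times the supremum. By periodicity, the displacement in time is immaterial. Hence there is $\theta>0$ such that, for nearby $y,y'\in\Gamma$ and all $t$,

$$|f(t,y)-f(0,y')|\le C(|y-y'|+\sqrt\Delta)^\theta f(0,y').$$

The constants do not depend on $H$ or $\Delta$.

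Put $\eta=c_3/2$. It follows that $\Gamma$ can be divided into a fixed number $J$ of cells, with probabilities $\nu_1,\dots,\nu_J$ on $K$ (depending on $n$) that have the following property. If the wait for $\Gamma$ ends in cell $j$, then the conditional law of the next starting point $x_e$, given the past, is at most $e^\eta\nu_j$. Call $j$ the *type* of that excursion.

*A single path.* Let $j_i$ be the type of the $i$th completed excursion. Until it leaves $B$, the diffusion has drift $\tilde g$. Summing over the number of abandoned attempts, we obtain

$$\mathsf P(j_i=j,\ z^i=z\mid j_1,z^1,\dots,j_{i-1},z^{i-1})\le\frac{e^\eta}{1-\kappa_n}\,\rho_i(j)\,\Lambda_{\nu_j}(z),$$

where $\rho_i$ is a probability on types that depends on the conditioning variables.

The law of the data is thus at most $(e^\eta/(1-\kappa_n))^n$ times the law produced by the following scheme. Prepare $J$ independent lists, the $j$th consisting of independent paths with law $\Lambda_{\nu_j}$. At step $i$, choose a type according to $\rho_i$ and take the next unused path from its list.

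Up to order, the scheme produces the first $n_j$ paths of list $j$, for one of at most $(n+1)^J$ vectors $(n_1,\dots,n_J)$. Fix such a vector. Independent types with probabilities $n_j/n$ have exactly these counts with probability at least $(n+1)^{-J}$. Since $\mathcal A_n$ is invariant under permutations, (3.13) shows that the corresponding paths fall in $\mathcal A_n$ with probability at most $(n+1)^Je^{-c_3n}$. Summing over the vectors,

$$\mathsf P\big((z^1,\dots,z^n)\in\mathcal A_n\big)\le(n+1)^{2J}(1-\kappa_n)^{-n}e^{-c_3n/2}.$$

This is summable in $n$, and the Borel–Cantelli lemma finishes the proof. ∎
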